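\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Hc}{\mathcal H}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bA}{\mathbf A}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{^{\intercal}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
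\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\lin}{lin}
\newcommand{\cspan}{\overline{\operatorname{span}}\,}
\allowdisplaybreaks

\begin{document}

\title{\textsf{The splitting algorithms by Ryu and by Malitsky-Tam
converge strongly for convex sets whose intrinsic cores meet,
and this condition is sharp}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithms of Ryu and of Malitsky and Tam find a zero of a sum of
maximally monotone operators, in general only as a weak limit.
Bauschke, Singh, and Wang proved that, for normal cones of closed affine
subspaces with a common point, the convergence is strong and the limit is a
projection onto the intersection. Their theorem has since been extended to
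more algorithms and to linear relations, but these extensions still rest on
linearity.

We prove strong convergence for all closed convex sets whose
\emph{intrinsic cores} (algebraic relative interiors) have a common point.
No linearity, symmetry, compactness, or topological interior is required.
The result holds for a class of resolvent splittings containing both
algorithms, under the divergent-series condition on the relaxation
parameters, and it has a version for monotone operators. The limit is still
the projection whenever the intersection is affine. We also prove a converse.
Let $C$ be any closed convex set with infinite-dimensional lineality space,
and let $p\in C$. For three or more sets, the algorithm converges strongly on
all problems formed by $C$ and closed affine subspaces through $p$
\emph{if and only if} $p$ lies in the intrinsic core of $C$.
\end{abstract}

{\small\noindent
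\textbf{2020 Mathematics Subject Classification:}
Primary 47H05, 47J25, 65K05; Secondary 47H09, 49M27, 52A07, 90C25.

\noindent\textbf{Keywords:}
convex feasibility, Hilbert space, intrinsic core,
Krasnosel'ski\u{\i}-Mann iteration, Malitsky-Tam splitting,
Ryu splitting, strong convergence.}

\section{Introduction}

Our setting is
\begin{equation}
\text{a real Hilbert space $X$,}
\end{equation}
whose inner product and norm are written $\scal{\cdot}{\cdot}$ and
$\|\cdot\|$. Given $n\geq 2$ maximally monotone operators
$A_1,\ldots,A_n$ on $X$, we wish to
\begin{equation}\label{e:prob}
\text{find $x\in\zer(A_1+\cdots+A_n)$}
\end{equation}
using only the individual resolvents. If $A_i=N_{C_i}$ is the normal cone
operator of a closed convex set $C_i$, then the resolvents are projections,
and \eqref{e:prob} asks for a point of $Z:=C_1\cap\cdots\cap C_n$.
The Douglas-Rachford algorithm \cite{LM} for $n=2$, Ryu's algorithm
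\cite{Ryu} for $n=3$, and the Malitsky-Tam algorithm \cite{MT} for $n\geq3$
work in $X^{n-1}$ and converge \emph{weakly}.

Bauschke, Singh, and Wang \cite{BSW} showed that the last two algorithms
converge \emph{strongly} when the $C_i$ are closed affine subspaces with
$Z\neq\varnothing$, and they identified the limit as a projection onto $Z$.
This was extended to Campoy's algorithm in \cite{BSW2}, to linear relations
in \cite{BMSW}, and to the graph splitting methods of Bredies, Chenchene, and
Naldi \cite{BCN} in \cite{ABCL}. The most general version we know is due to
Dao, Tam, and Truong \cite{DTT}. Building on work of Bartz, Bauschke, and Gao
\cite{BBG}, it allows variable relaxation parameters as well as linear
forward steps. In all these results the iteration is linear or affine.
For a constant parameter, the theorem of Baillon, Bruck, and Reich \cite{BBR}
on odd mappings also covers sets with a common centre of symmetry.
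Some hypothesis is needed: B\`ui, Luo, and Wang \cite{BLW}, complementing
\cite{BuiC}, showed that the Douglas-Rachford algorithm can converge only
weakly for the cone and hyperplane constructed by Hundal \cite{Hundal}.

\emph{Our goal is to determine which convex sets can take the place of the
subspaces.} The answer involves the \emph{intrinsic core}
\begin{equation}
\icr C:=\big\{p\in C \;\big|\; (\forall x\in C)(\exists\,\delta>0)\;\;
p-\delta(x-p)\in C\big\}
\end{equation}
of a convex set $C$. We prove in Theorem~\ref{t:sets} that the algorithms
converge strongly as soon as
\begin{equation}\label{e:CQ}
\icr C_1\cap\cdots\cap\icr C_n\neq\varnothing.
\end{equation}
An affine subspace is its own intrinsic core, so this contains the theorems
of \cite{BSW}, and we recover their formulas for the limit. Condition
\eqref{e:CQ} also covers, for instance, pointwise bounds in $L^2$ combined
with arbitrary closed affine constraints, provided that some feasible function
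stays uniformly away from the bounds. The result is a special case of
Theorem~\ref{t:ops}, which concerns monotone operators.

Theorem~\ref{t:sharp} is the converse. Let $n\geq3$, let $C$ be \emph{any}
closed convex set with infinite-dimensional lineality space, and let $p$ be
\emph{any} point of $C\smallsetminus\icr C$. Then strong convergence fails for
$C$ together with suitable affine subspaces through $p$. In contrast to
\cite{Hundal,BLW}, the nonlinear set is prescribed and only the subspaces are
constructed.

Section~\ref{s:aux} contains the tools, including a strong convergence
result for Krasnosel'ski\u{\i}-Mann iterations. Section~\ref{s:known} recalls
the algorithms. The main theorems are proved in Section~\ref{s:main}, and
Section~\ref{s:end} lists what remains open.

Unexplained notation is that of \cite{BC}. The \emph{lineality space} of a
nonempty closed convex set $C$ is the closed linear subspace
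$\lin C:=\{d\in X\mid C+\RR d=C\}$. Real matrices act blockwise on powers of
$X$. For $a\in\RR^m$, $x\in X$, and $\bz\in X^m$, we write $|a|$ for the
Euclidean norm, $a\otimes x:=(a_1x,\ldots,a_mx)$, and
$a\tp\bz:=\sum_ia_iz_i$. The standard unit vectors of $\RR^n$ are
$\one_1,\ldots,\one_n$, and $\one$ is their sum.

\section{Auxiliary results}\label{s:aux}

We first turn membership in the intrinsic core into an inequality for the
normal cone operator. We then show that inequalities of this kind force
strong convergence.

\subsection{Intrinsic cores and balanced operators}

Points of the intrinsic core appear as ``weak internal points'' in the work
of Dye and Reich \cite{DR} on products of projections. The following uniform
version of the definition is known as quasi-symmetry in the study of remote
projections; see \cite{BK,Kop}. We include the argument sketched in
\cite{Kop}.

\begin{fact}\label{f:unif}
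Let $C\subseteq X$ be closed and convex with $0\in\icr C$, and let $R>0$.
Then there exists $\delta>0$ such that $-\delta y\in C$ for all $y\in C$ with
$\|y\|\leq R$.
\end{fact}
\begin{proof}
Otherwise, for each $j\geq1$ there is $y_j\in C$ with $\|y_j\|\leq R$ and
$-4^{-j}y_j\notin C$. The points $y:=\sum_{j\geq1}2^{-j}y_j$ and
$y-2^{-j}y_j$ lie in $C$. Take $\delta>0$ with $-\delta y\in C$. Then
\[
-\frac{\delta2^{-j}}{1+\delta}\,y_j
=\frac{1}{1+\delta}(-\delta y)+\frac{\delta}{1+\delta}(y-2^{-j}y_j)\in C.
\]
Since $0\in C$, this gives $-4^{-j}y_j\in C$ for large $j$, a contradiction.
\end{proof}

\begin{definition}\label{d:bal}
A monotone operator $A$ on $X$ is \emph{balanced at} $(p,v)\in\gra A$ if for
every $R>0$ there exists $\kappa\geq0$ such that
\begin{equation}\label{e:bal}
-\scal{y}{w'}-\scal{y'}{w}\leq\kappa\big(\scal{y}{w}+\scal{y'}{w'}\big)
\end{equation}
for all $(y,w),(y',w')\in\gra A-(p,v)$ with $\|y\|,\|y'\|\leq R$.
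\end{definition}

Both inner products on the right of \eqref{e:bal} are nonnegative, so
$\kappa$ may always be increased. A condition like the one in (ii) below was
used by Okochi \cite{Okochi} for gradient flows.

\begin{lemma}\label{l:bal}
Let $A$ be monotone and let $(p,v)\in\gra A$. Then $A$ is balanced at $(p,v)$
in each of the following cases:
\begin{enumerate}
\item $\gra A$ is symmetric about $(p,v)$; for instance, it is an affine
subspace.
\item $A=\partial f$ for a proper convex function $f$, and
$h:=f(p+\cdot)-f(p)-\scal{v}{\cdot}$ has the following property: for every
$R>0$ there is $\delta>0$ with $h(-\delta y)\leq h(y)$ whenever $\|y\|\leq R$.
\item $A=N_C$ for a closed convex set $C$, $p\in\icr C$, and $v=0$.
\item $A=A'+A''$ and $v=v'+v''$, where $A'$ and $A''$ are balanced at $(p,v')$
and $(p,v'')$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(y,w)$ and $(y',w')$ be as in Definition~\ref{d:bal}.

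(i): Monotonicity, applied to $(y,w)$ and $(-y',-w')$, gives \eqref{e:bal}
with $\kappa=1$.

(ii): We have $h\geq0=h(0)$, $w\in\partial h(y)$, and $w'\in\partial h(y')$.
Hence
\[
\scal{-\delta y'-y}{w}\leq h(-\delta y')-h(y)\leq h(y')\leq\scal{y'}{w'}.
\]
Interchanging the two pairs and adding gives \eqref{e:bal} with
$\kappa=2/\delta$.

(iii): Apply (ii) to the indicator function of $C$, using Fact~\ref{f:unif}
for $C-p$.

(iv): Add the inequalities for $A'$ and $A''$, taken with a common $\kappa$.
\end{proof}

\subsection{Nonexpansive iterations}

From now on, $(\lambda_k)_{k\in\NN}$ is a fixed sequence with
\begin{equation}\label{e:lam}
\lambda_k\in[0,1]\quad\text{and}\quad
\sum_{k\in\NN}\lambda_k(1-\lambda_k)=+\infty.
\end{equation}
In this subsection, $T$ is a nonexpansive operator on a real Hilbert space
$\Hc$, $z_0\in\Hc$, and
\begin{equation}\label{e:KM}
(\forall k\in\NN)\quad z_{k+1}:=(1-\lambda_k)z_k+\lambda_kTz_k.
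\end{equation}

\begin{fact}\label{f:KM}
If $\Fix T\neq\varnothing$, then $(z_k)_{k\in\NN}$ is Fej\'er monotone with
respect to $\Fix T$, it converges weakly to a point of $\Fix T$, and
$z_k-Tz_k\to0$.
\end{fact}
\begin{proof}
See \cite[Theorem~5.15]{BC}.
\end{proof}

Inequality \eqref{e:BB} below is a form of the condition under which
Br\'ezis and Browder \cite{BB} proved strong convergence of ergodic means.
For constant $\lambda_k$, the next result follows from the classical argument
of \cite{BB,BBR}, which tracks $\scal{z_k}{z_{k+j}}$ for fixed $j$. For
variable parameters, a shift of the index no longer matches the steps. We
shift a continuous time instead, and average over the shifts. The case of
linear $T$ is due to Bartz, Bauschke, and Gao \cite{BBG}.

\begin{proposition}\label{p:KM}
Suppose that $T0=0$, and set $\Gamma(z,z'):=\scal{z}{z'}-\scal{Tz}{Tz'}$.
Suppose that there exists $\kappa\geq0$ such that
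\begin{equation}\label{e:BB}
-\Gamma(z,z')\leq\kappa\big(\Gamma(z,z)+\Gamma(z',z')\big)
\quad\text{whenever }\|z\|,\|z'\|\leq R:=\|z_0\|.
\end{equation}
Then $(z_k)_{k\in\NN}$ converges strongly to a point of $\Fix T$.
\end{proposition}
\begin{proof}
After deleting idle steps, we may assume that every $\lambda_k>0$. Set
\[
F_k:=z_k-Tz_k,\quad \rho_k:=\|F_k\|,\quad
\delta_k:=\Gamma(z_k,z_k)\geq0,\quad g_k:=1-\lambda_k.
\]
By Fact~\ref{f:KM}, $z_k\weakly\bar z\in\Fix T$ and $\rho_k\to0$. From
$F_{k+1}=g_kF_k+Tz_k-Tz_{k+1}$ we get $\rho_{k+1}\leq\rho_k$. Moreover,
\begin{equation}\label{e:energy}
\|z_{k+1}\|^2=\|z_k\|^2-\lambda_k(\delta_k+g_k\rho_k^2),
\end{equation}
so $\|z_k\|$ decreases to some $d\geq0$. Since
$\|z_k-\bar z\|^2\to d^2-\|\bar z\|^2$, it suffices to show that
$d^2\leq\|\bar z\|^2$.

\emph{Step 1: continuous time.}
Put $t_k:=\sum_{j<k}\lambda_j$, so that $t_k\to+\infty$, and put
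$I_k:=[t_k,t_{k+1})$. For $t\in I_k$, define
\[
z(t):=z_k-(t-t_k)F_k,\qquad \sigma(t):=t-t_k-\lambda_k/2,
\]
and let $F(t),\rho(t),\delta(t),g(t)$ be $F_k,\rho_k,\delta_k,g_k$. The curve
$z(\cdot)$ interpolates the iterates linearly. Thus $\|z(t)\|\leq R$,
$z'=-F$ almost everywhere, and $z(t)\weakly\bar z$ as $t\to+\infty$.
By \eqref{e:energy},
\[
\varepsilon_m:=\int_{t_m}^\infty(\delta+g\rho^2)\,dt=\|z_m\|^2-d^2\to0.
\]
Fix integers $0\leq m<N$ and a real number $w\geq2$. Set
\[
\Phi_w(t):=\int_0^w\scal{z(t)}{z(t+h)}\,dh,\qquad
S:=\{(t,s)\mid t_m\leq t<t_N,\ t\leq s\leq t+w\}.
\]
Then $\Phi_w(t_N)-\Phi_w(t_m)$ is the integral over $S$ of
$-\scal{F(t)}{z(s)}-\scal{z(t)}{F(s)}$. Because
$\Gamma(z_k,z_l)=\scal{F_k}{z_l}+\scal{z_k}{F_l}-\scal{F_k}{F_l}$,
this integrand equals
\begin{equation}\label{e:four}
-\Gamma(z_k,z_l)-\tfrac12g_k\scal{F_k}{F_l}-\tfrac12g_l\scal{F_k}{F_l}
+\big(\sigma(t)+\sigma(s)\big)\scal{F_k}{F_l}
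\end{equation}
on the cell $I_k\times I_l$. Let $E_1,\ldots,E_4$ be the integrals over $S$ of
the four terms in \eqref{e:four}, signs included. We will use twice that a
nonincreasing function $\varphi\geq0$ satisfies
\begin{equation}\label{e:shift}
\int_\tau^\infty\big(\varphi(t)-\varphi(t+h)\big)\,dt\leq h\varphi(\tau)
\qquad(h\geq0).
\end{equation}

\emph{Step 2: the first three terms.}
By \eqref{e:BB}, and because $\rho(s)\leq\rho(t)$ on $S$,
\begin{equation}\label{e:E12}
E_1\leq2\kappa w\varepsilon_m\quad\text{and}\quad
E_2\leq\tfrac12w\varepsilon_m.
\end{equation}
The function $\psi(t):=\min\{2R/w,\rho(\max\{t_m,t\})\}$ is nonincreasing on
$\RR$. For fixed $s\geq t_m$, the set $\{t\mid(t,s)\in S\}$ is a possibly
empty subinterval of $[\max\{t_m,s-w\},s]$. The integral of $F$ over it is a
difference of two values of $z(\cdot)$, so its norm is at most $2R$. Its norm
is also at most $w\rho(\max\{t_m,s-w\})$, and hence at most $w\psi(s-w)$.
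Next, $0\leq g\leq1$ and \eqref{e:shift} give
\[
\int_{t_m}^\infty g(s)\psi(s-w)^2\,ds
\leq\int_{t_m}^\infty g\psi^2\,ds
+\int_{t_m}^\infty\big(\psi(s-w)^2-\psi(s)^2\big)\,ds
\leq\varepsilon_m+\frac{4R^2}{w}.
\]
Therefore
\begin{equation}\label{e:E3}
E_3\leq\frac w2\int_{t_m}^\infty g(s)\rho(s)\psi(s-w)\,ds
\leq\frac w4\Big(2\varepsilon_m+\frac{4R^2}{w}\Big)
=\tfrac12w\varepsilon_m+R^2.
\end{equation}

\emph{Step 3: the fourth term.}
Suppose that the interval $\{t\in I_k\mid t+h\in I_l\}$ is nonempty. Its
endpoints are $\max\{t_k,t_l-h\}$ and $\min\{t_{k+1},t_{l+1}-h\}$. The mean
value over it of the affine function $t\mapsto\sigma(t)+\sigma(t+h)$ is
therefore
\[
\tfrac12\big(|t_k-t_l+h|-|t_{k+1}-t_{l+1}+h|\big).
\]
This has absolute value at most
$\tfrac12|\lambda_k-\lambda_l|\leq\tfrac12(g_k+g_l)$. In particular, cells
with $k=l$ contribute nothing to $E_4$. Neither do cells contained in $S$,
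because $\int_{I_k}\sigma=0$. Any other cell meeting $S$ has $m\leq k<N$ and
$l>k$, and contains a point with $s-t>w$. On such a cell, $s-t>w-2$
throughout. Consequently,
\[
E_4\leq\frac12\int_{w-2}^w\int_{t_m}^\infty
\big(g(t)+g(t+h)\big)\rho(t)\rho(t+h)\,dt\,dh.
\]
The integrand is at most
$g(t)\rho(t)^2+g(t+h)\rho(t+h)^2+\big(\rho(t)^2-\rho(t+h)^2\big)$.
By \eqref{e:shift},
\begin{equation}\label{e:E4}
E_4\leq2\varepsilon_m+w\rho_m^2\leq w(\varepsilon_m+\rho_m^2).
\end{equation}

\emph{Step 4: conclusion.}
Adding \eqref{e:E12}--\eqref{e:E4}, we obtain
\[
\frac{\Phi_w(t_N)}{w}-\frac{\Phi_w(t_m)}{w}
\leq(2\kappa+2)\varepsilon_m+\rho_m^2+\frac{R^2}{w}.
\]
Let $N\to\infty$. Since $\|z(t_N+h)-z_N\|\leq w\rho_N$ for $h\in[0,w]$, we
have $\Phi_w(t_N)/w\to d^2$. Next let $w\to\infty$. Weak convergence gives
$\Phi_w(t_m)/w\to\scal{z_m}{\bar z}$. Thus
$d^2-\scal{z_m}{\bar z}\leq(2\kappa+2)\varepsilon_m+\rho_m^2$, and letting
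$m\to\infty$ yields $d^2\leq\|\bar z\|^2$.
\end{proof}

\section{Known results on Ryu and on Malitsky-Tam splitting}\label{s:known}

We use the matrix description of resolvent splittings (see \cite{ACGN,DTT}),
which handles both algorithms at once.

\subsection{Matrix representation}

For the rest of the paper, $K\in\RR^{n\times n}$ is lower triangular with
positive diagonal, $B\in\RR^{n\times(n-1)}$, and
\begin{equation}\label{e:KB}
\ker B\tp=\RR\one,\qquad \one\tp K\one=0,\qquad
Q:=K+K\tp-BB\tp\succeq0.
\end{equation}
Thus $B$ is injective, and its range consists of the vectors whose entries
sum to zero. Since $\one\tp Q\one=0$, we have $Q\one=0$. Hence there is a
unique $a\in\RR^{n-1}$ with
\begin{equation}\label{e:a}
Ba=K\one=-K\tp\one,
\end{equation}
and $a\neq0$ because $K_{11}>0$.

Write $\bA\bx:=A_1x_1\times\cdots\times A_nx_n$. For every
$\mathbf y\in X^n$, the inclusion $\mathbf y\in K\bx+\bA\bx$ has exactly one
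solution, given successively by
\[
x_i=J_{A_i/K_{ii}}\Big(\frac1{K_{ii}}\Big(y_i-\sum_{j<i}K_{ij}x_j\Big)\Big),
\qquad i=1,\ldots,n.
\]
Resolvents are nonexpansive, so $(K+\bA)^{-1}$ is Lipschitz continuous with a
constant depending only on $K$. Define
\begin{equation}\label{e:MT}
M:=(K+\bA)^{-1}B\colon X^{n-1}\to X^n,\qquad T:=\Id-B\tp M.
\end{equation}
We fix a Lipschitz constant $\ell$ of $M$ that depends only on $K$ and $B$.
Given $\bz_0\in X^{n-1}$, the \emph{governing sequence} is
\begin{equation}\label{e:alg}
(\forall k\in\NN)\quad\bz_{k+1}:=(1-\lambda_k)\bz_k+\lambda_kT\bz_k,
\end{equation}
and the $n$ coordinates of $(M\bz_k)_{k\in\NN}$ are the \emph{shadow
sequences}. We also set
\begin{equation}\label{e:p0}
p_0:=a\tp\bz_0/|a|^2\in X.
\end{equation}

\subsection{Ryu splitting}

Ryu's algorithm \cite{Ryu} has $n=3$ and computes
\[
x_1=J_{A_1}z_1,\quad x_2=J_{A_2}(x_1+z_2),\quad
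x_3=J_{A_3}(x_1+x_2-z_1-z_2),
\]
followed by $T\bz=\bz+(x_3-x_1,x_3-x_2)$. This is \eqref{e:MT} with
\[
K=\begin{bmatrix}1&0&0\\-1&1&0\\-1&-1&1\end{bmatrix},\qquad
B=\begin{bmatrix}1&0\\0&1\\-1&-1\end{bmatrix}.
\]
Here $\scal{Q\bx}{\bx}=\|x_1-x_2\|^2$ and $a=(1,0)$, so $p_0$ is the first
coordinate of $\bz_0$.

\subsection{Malitsky-Tam splitting}

For $n\geq3$, the Malitsky-Tam algorithm \cite{MT} is \eqref{e:MT} with
\begin{align*}
K\bx&=(x_1,\;x_2-x_1,\;\ldots,\;x_{n-1}-x_{n-2},\;x_n-x_{n-1}-x_1),\\
B\bz&=(z_1,\;z_2-z_1,\;\ldots,\;z_{n-1}-z_{n-2},\;-z_{n-1}).
\end{align*}
Here $\scal{Q\bx}{\bx}=\|x_1-x_n\|^2$ and $a=(1,\ldots,1)$, so $p_0$ is the
average of the coordinates of $\bz_0$.

After rescaling, the Douglas-Rachford algorithm and the graph methods of
\cite{BCN} also satisfy \eqref{e:KB}. We record the known linear theory for
comparison only; our proofs do not use it.

\begin{fact}\label{f:linear}
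If every $A_i$ is a linear relation, then $(\bz_k)_{k\in\NN}$ and
$(M\bz_k)_{k\in\NN}$ converge strongly. If $A_i=N_{U_i}$ for closed linear
subspaces $U_i$ with intersection $Z$, then $M\bz_k\to\one\otimes P_Zp_0$.
\end{fact}
\begin{proof}
See \cite[Theorems~3.9 and~3.12]{DTT}. Earlier versions with a constant
parameter are in \cite{BSW,BMSW,ABCL}.
\end{proof}

\section{Main results}\label{s:main}

We prove strong convergence for balanced operators, specialize to convex
sets, and then establish the converse.

\subsection{Balanced operators}

The following identity is the polarized form of the usual proof that $T$ is
nonexpansive.

\begin{lemma}\label{l:gram}
Let $\bz^\circ,\bz,\bz'\in X^{n-1}$. Set $\bx:=M\bz$ and
$\bu:=B\bz-K\bx\in\bA\bx$, and define $\bx^\circ,\bu^\circ,\bx',\bu'$ in the
same way. Then
\begin{multline}\label{e:gram}
\scal{\bz-\bz^\circ}{\bz'-\bz^\circ}
-\scal{T\bz-T\bz^\circ}{T\bz'-T\bz^\circ}\\
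=\scal{Q(\bx-\bx^\circ)}{\bx'-\bx^\circ}
+\scal{\bx-\bx^\circ}{\bu'-\bu^\circ}
+\scal{\bx'-\bx^\circ}{\bu-\bu^\circ}.
\end{multline}
In particular, $T$ is nonexpansive.
\end{lemma}
\begin{proof}
Let a tilde denote subtraction of the corresponding circled vector. Then
$T\bz-T\bz^\circ=\tilde\bz-B\tp\tilde\bx$, so the left side of \eqref{e:gram}
is
\[
\scal{B\tilde\bz}{\tilde\bx'}+\scal{\tilde\bx}{B\tilde\bz'}
-\scal{BB\tp\tilde\bx}{\tilde\bx'}.
\]
Substitute $B\tilde\bz=K\tilde\bx+\tilde\bu$ and
$B\tilde\bz'=K\tilde\bx'+\tilde\bu'$ to get \eqref{e:gram}. If $\bz'=\bz$, the
right side is nonnegative, because $Q\succeq0$ and $\bA$ is monotone.
\end{proof}

\begin{theorem}[\bf main result on monotone operators]\label{t:ops}
Suppose that there exist $p\in X$ and $v_i\in A_ip$ such that
$v_1+\cdots+v_n=0$ and each $A_i$ is balanced at $(p,v_i)$. Then, for every
$\bz_0\in X^{n-1}$, there exist $\bar\bz\in\Fix T$ and
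$\bar x\in\zer(A_1+\cdots+A_n)$ such that
\begin{equation}\label{e:conv}
\bz_k\to\bar\bz\quad\text{and}\quad
M\bz_k\to M\bar\bz=(\bar x,\ldots,\bar x).
\end{equation}
\end{theorem}
\begin{proof}
Put $\bv:=(v_1,\ldots,v_n)$. The entries of $K(\one\otimes p)+\bv$ sum to
zero, so this vector equals $B\bz^\circ$ for some $\bz^\circ$. In the notation
of Lemma~\ref{l:gram} and its proof, $\bx^\circ=\one\otimes p$,
$\bu^\circ=\bv$, and $T\bz^\circ=\bz^\circ$. Denote the left side of
\eqref{e:gram} by $\Gamma(\tilde\bz,\tilde\bz')$.

Let $R>\|\bz_0-\bz^\circ\|$, and choose $\kappa\geq1$ such that \eqref{e:bal}
holds for all $n$ operators with the radius $\ell R$. If
$\|\tilde\bz\|,\|\tilde\bz'\|\leq R$, then
$\|\tilde\bx\|,\|\tilde\bx'\|\leq\ell R$. Using $Q\succeq0$, we get
\begin{align*}
-\Gamma(\tilde\bz,\tilde\bz')
&\leq\tfrac12\big(\scal{Q\tilde\bx}{\tilde\bx}
+\scal{Q\tilde\bx'}{\tilde\bx'}\big)
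+\kappa\big(\scal{\tilde\bx}{\tilde\bu}+\scal{\tilde\bx'}{\tilde\bu'}\big)\\
&\leq\tfrac\kappa2\big(\Gamma(\tilde\bz,\tilde\bz)
+\Gamma(\tilde\bz',\tilde\bz')\big).
\end{align*}
Proposition~\ref{p:KM}, applied to $T(\bz^\circ+\cdot)-\bz^\circ$, shows that
$\bz_k\to\bar\bz\in\Fix T$. By continuity, $M\bz_k\to M\bar\bz$. Since
$B\tp M\bar\bz=0$, we have $M\bar\bz=\one\otimes\bar x$ for some $\bar x$.
Finally, $B\bar\bz-K(\one\otimes\bar x)$ belongs to $\bA(\one\otimes\bar x)$,
and its entries sum to zero. Hence $\bar x$ solves \eqref{e:prob}.
\end{proof}

Different cases of Lemma~\ref{l:bal} may be used for different indices.
Thus linear relations, subdifferentials, and normal cones can occur in the
same problem.

\subsection{Convex sets}

For the remainder of Section~\ref{s:main}, $A_i=N_{C_i}$, where
$C_1,\ldots,C_n$ are closed convex subsets of $X$ with intersection $Z$.

\begin{theorem}[\bf main result on convex sets]\label{t:sets}
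Suppose that $\icr C_1\cap\cdots\cap\icr C_n\neq\varnothing$. Let
$\bz_0\in X^{n-1}$, and let $p_0$ be as in \eqref{e:p0}. Then the strong
convergence \eqref{e:conv} holds for some $\bar\bz\in\Fix T$ and
$\bar x\in Z$, and
\begin{equation}\label{e:loc}
(\forall y\in Z)\quad
\|\bar x-y\|^2\leq\|p_0-y\|^2+\frac{\|\bz_0-a\otimes p_0\|^2}{|a|^2}.
\end{equation}
If $Z$ is an affine subspace, then $\bar x=P_Zp_0$.
\end{theorem}
\begin{proof}
Convergence follows from Lemma~\ref{l:bal}(iii) and Theorem~\ref{t:ops} with
all $v_i=0$.

Let $y\in Z$. Set $\mathbf e:=\bar\bz-a\otimes\bar x$ and
$\bar\bu:=B\mathbf e$. By \eqref{e:a}, $\bar u_i\in N_{C_i}\bar x$ for every
$i$. The numbers $\scal{\bar u_i}{y-\bar x}$ are nonpositive and sum to zero,
so they all vanish. As $B$ is injective, the coordinates of $\mathbf e$ are
linear combinations of the $\bar u_i$. Hence
$\mathbf e\perp a\otimes(\bar x-y)$. Also $M(a\otimes y)=\one\otimes y$, so
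$a\otimes y\in\Fix T$. Fej\'er monotonicity now gives
\[
|a|^2\|\bar x-y\|^2\leq\|\bar\bz-a\otimes y\|^2\leq\|\bz_0-a\otimes y\|^2
=|a|^2\|p_0-y\|^2+\|\bz_0-a\otimes p_0\|^2,
\]
which is \eqref{e:loc}.

If $Z$ is affine and $d\in Z-Z$, take $y=\bar x+\tau d$ in \eqref{e:loc}.
It follows that $\tau\scal{p_0-\bar x}{d}$ is bounded above for $\tau\in\RR$.
Thus $p_0-\bar x\perp Z-Z$, i.e., $\bar x=P_Zp_0$.
\end{proof}

For affine sets $C_i$ and constant $\lambda_k$, the values of $p_0$ found in
Section~\ref{s:known} give the limits obtained in \cite{BSW}.

\subsection{Necessity of the intrinsic core condition}

In this subsection, $n\geq3$, and $q,r,s\in\{1,\ldots,n\}$ are distinct.
We begin in a normalized situation. Let $C\subseteq X$ be closed and convex,
let $L:=\lin C$ be infinite-dimensional, and suppose that
\begin{equation}\label{e:c}
0\in C,\qquad c\in C\cap L^\perp,\qquad\|c\|=1,\qquad
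(\forall\varepsilon>0)\;\;-\varepsilon c\notin C.
\end{equation}
Following the general plan of Hundal \cite{Hundal}, we will move an orbit
along an orthonormal sequence with summable errors. Here each move consists of
two slow quarter turns, produced by a small angle between two subspaces. The
set $C$ is inactive during the first turn. During the second, it blocks the
direction $-c$ and thereby deflects the orbit towards the next basis vector.

For $m\geq1$, set
\begin{equation}\label{e:chi}
\chi_m:=\frac{2^{-m}}{1+4\ell|a|},\qquad
\gamma_m:=\chi_1\cdots\chi_{m-1}\sqrt{1-\chi_m^2}.
\end{equation}
By telescoping, $\sum_{j\geq m}\gamma_j^2=(\chi_1\cdots\chi_{m-1})^2$, which
equals $1$ for $m=1$. Choose mutually orthogonal, separable,
infinite-dimensional closed subspaces $L_1,L_2$ of $L$. Choose orthonormal
bases $(e_j)_{j\geq1}$ of $Y:=\RR c\oplus L_1$ and $(f_j)_{j\geq1}$ of $L_2$
such that $c=\sum_j\gamma_je_j$. Note that
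\begin{equation}\label{e:inC}
\xi\in Y\text{ and }0\leq\scal{\xi}{c}\leq1\quad\Rightarrow\quad\xi\in C.
\end{equation}
Define
\[
Y_m:=\cspan\{e_j\mid j\geq m\},\qquad c_m:=P_{Y_m}c,\qquad
w_m:=\frac1{\chi_m}\Big(\frac{\gamma_m}{\|c_m\|^2}c_m-e_m\Big).
\]
Since $\gamma_m^2/\|c_m\|^2=1-\chi_m^2$, the vector $w_m\in Y_m$ satisfies
\begin{equation}\label{e:w}
\|w_m\|=1,\qquad\scal{w_m}{c}=0,\qquad\scal{w_m}{e_m}=-\chi_m,\qquad
\|w_m-e_{m+1}\|\leq\sqrt2\,\chi_m.
\end{equation}
The last estimate holds because
$\scal{w_m}{e_{m+1}}=\sqrt{1-\chi_m^2}\sqrt{1-\chi_{m+1}^2}\geq1-\chi_m^2$.

For a sequence $\Theta=(\theta_j)_{j\geq1}$ in $[0,1]$, consider the sets
\begin{equation}\label{e:sets}
C_q:=C,\qquad C_r:=L_2^\perp,\qquad
C_s:=\cspan\{e_j+\theta_jf_j\mid j\geq1\},
\end{equation}
with $C_i:=X$ for all other $i$. Let $T^\Theta_{k,k'}$ be the nonexpansive map
that performs steps $k,\ldots,k'-1$ of \eqref{e:alg} for these sets.

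\begin{lemma}\label{l:move}
Let $m\geq1$, let $\theta_1,\ldots,\theta_{m-1},\bar\theta\in(0,1]$, and let
$k\in\NN$. Then there exist $\theta_m\in(0,\bar\theta]$ and $k'>k$ such that,
for $\Theta=(\theta_1,\ldots,\theta_m,0,0,\ldots)$,
\begin{equation}\label{e:move}
\big\|T^\Theta_{k,k'}(a\otimes e_m)-a\otimes e_{m+1}\big\|<2|a|\chi_m.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: choice of the angle.}
The set $C$ may have no nonzero normal vector at $0$, so we use normal vectors
at nearby points. For $\varepsilon\in(0,1]$, put
\[
y:=P_C(-\varepsilon c),\qquad\nu:=-\varepsilon c-y\in N_Cy.
\]
By \eqref{e:c}, $0<\|\nu\|\leq\varepsilon$ and $\scal{\nu}{y}\geq0$. Hence
$-\varepsilon\scal{\nu}{c}=\|\nu\|^2+\scal{\nu}{y}\geq\|\nu\|^2$. Set
\[
\theta:=\theta_m:=\frac{\|\nu\|}{\sqrt\varepsilon},\qquad
\zeta:=\frac{\theta\nu}{|\scal{\nu}{c}|}\in N_Cy.
\]
Normal vectors of $C$ are orthogonal to $L$, and $\scal{\zeta}{c}=-\theta$.
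Thus
\begin{equation}\label{e:sizes}
0<\theta\leq\sqrt\varepsilon,\qquad\|\nu\|=\theta\sqrt\varepsilon,\qquad
\|\zeta\|\leq\sqrt\varepsilon,\qquad\zeta+\theta c\perp Y\oplus L_2.
\end{equation}
We show that this $\theta_m$ works when $\varepsilon$ is small. The constants
in the $O(\cdot)$ terms below depend only on $K$, $B$, $\ell$, $q,r,s$, $m$,
and $\theta_1,\ldots,\theta_{m-1}$.

\emph{Step 2: two arcs.}
By \eqref{e:KB}, there are $b\in\RR^{n-1}$ and $\alpha,\beta\in\RR^n$ with
\[
Bb=\one_s-\one_r,\qquad B\tp\alpha=a,\quad\alpha_q=0,\qquad
B\tp\beta=b,\quad\beta_r=0.
\]
Then $\beta_s=\beta\tp Bb=|b|^2>0$. Put $\omega:=1/(|a||b|)$. We consider two
triples $(\xi,\eta,\mu)$ of smooth functions on an interval $[0,\tau]$:
\begin{align*}
\text{(I)}\quad&\xi=\cos(\omega t)e_m,&
\eta&=-\tfrac{|a|}{|b|}\sin(\omega t),&
\mu&=0,&\tau&=\tfrac{\pi}{2\omega};\\
\text{(II)}\quad&\xi=\sin(\chi_m\omega t)w_m,&
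\eta&=-\tfrac{|a|}{|b|}\cos(\chi_m\omega t),&
\mu&=-\tfrac{\gamma_m}{\|c_m\|^2}\eta,&\tau&=\tfrac{\pi}{2\chi_m\omega}.
\end{align*}
They do not depend on $\varepsilon$. In both cases $\xi\in Y_m$ and
$\mu\geq0$. Differentiation, together with the definition of $w_m$ and
\eqref{e:w}, gives
\begin{equation}\label{e:ode}
|a|^2\xi'=\eta e_m+\mu c_m,\qquad|b|^2\eta'=-\scal{\xi}{e_m}.
\end{equation}
Set $\bz(t):=a\otimes\xi(t)+\eta(t)\,b\otimes f_m$. Arc (I) runs from
$a\otimes e_m$ to $-(|a|/|b|)\,b\otimes f_m$, and arc (II) runs from there to
$a\otimes w_m$.

\emph{Step 3: approximate shadows and normals.}
Fix one of the arcs. Let $d:=0$ in case (I), and let
$d:=-\varepsilon e_{m+1}/\gamma_{m+1}$ in case (II). Define
\begin{equation}\label{e:x}
\bx(t):=\one\otimes(\xi+d)
-\theta\big(\alpha\otimes\xi'+\eta'\beta\otimes f_m\big),
\quad\text{so that}\quad B\tp\bx=-\theta\bz'.
\end{equation}
Let $\hat\bx$ agree with $\bx$, except that
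$\hat x_s:=x_s-\theta^2\alpha_s\scal{\xi'}{e_m}f_m$ and, in case (II),
$\hat x_q:=x_q-\nu$. By \eqref{e:sizes},
\begin{equation}\label{e:xhat}
\hat\bx-\bx=O(\theta\sqrt\varepsilon).
\end{equation}
Define $\bu(t)\in X^n$ by $u_i:=0$ for $i\notin\{q,r,s\}$ and
\begin{align*}
u_q&:=\mu\zeta,\\
u_r&:=-\eta f_m-\theta(a\tp b)\eta'f_m
+\theta\mu\sum_{j<m}\frac{\gamma_j}{\theta_j}f_j,\\
u_s&:=\eta(f_m-\theta e_m)-\mu(\zeta+\theta c)
+\theta\mu\sum_{j<m}\gamma_j\Big(e_j-\frac{f_j}{\theta_j}\Big).
\end{align*}
We claim that $\bu\in\bA\hat\bx$. Only three indices need checking.
\begin{itemize}
\item We have $\hat x_r\in Y\subseteq C_r$ because $\beta_r=0$, and
$u_r\in L_2=C_r^\perp$.
\item Put $v:=\xi+d-\theta\alpha_s\xi'\in Y_m$. By $\beta_s=|b|^2$,
\eqref{e:ode}, and $d\perp e_m$, we have
$\hat x_s=v+\theta\scal{v}{e_m}f_m\in C_s$. Each of the three terms of $u_s$
lies in $C_s^\perp$; for the second term, use \eqref{e:sizes}.
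\item Since $\alpha_q=0$, we have $x_q\in\xi+d+L$. In case (I),
$\hat x_q\in C$ by \eqref{e:inC}, and $u_q=0$. In case (II), both $\xi$ and
$d+\varepsilon c$ lie in $Y\cap\{c\}^\perp\subseteq L$. Hence
$\hat x_q\in-\varepsilon c-\nu+L=y+L$, and so $u_q\in N_Cy=N_C\hat x_q$.
\end{itemize}
This proves the claim, which says that $\hat\bx=(K+\bA)^{-1}(K\hat\bx+\bu)$.

\emph{Step 4: an approximate orbit.}
By \eqref{e:ode},
\[
\one\tp\bu=-\theta(\eta e_m+\mu c_m)-\theta(a\tp b)\eta'f_m
=-\theta a\tp\bz'.
\]
By \eqref{e:a} and \eqref{e:x},
$\one\tp K\bx=-a\tp B\tp\bx=\theta a\tp\bz'$. So the entries of $K\bx+\bu$ sum
to zero, and there is a unique smooth curve $\bz_\varepsilon$ with
$B\bz_\varepsilon=K\bx+\bu$. We have
\[
B(\bz_\varepsilon-\bz)=K(\bx-\one\otimes\xi)
+\big(\bu-\eta(\one_s-\one_r)\otimes f_m\big).
\]
Every term on the right contains one of the factors $d$, $\theta$, $\zeta$.
These are independent of $t$ and of size $O(\sqrt\varepsilon)$. Therefore,
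uniformly on $[0,\tau]$,
\begin{equation}\label{e:C1}
\bz_\varepsilon-\bz=O(\sqrt\varepsilon)\quad\text{and}\quad
\bz_\varepsilon'-\bz'=O(\sqrt\varepsilon).
\end{equation}
Next, $M\bz_\varepsilon=(K+\bA)^{-1}(K\bx+\bu)$. Step~3, \eqref{e:xhat}, and
the Lipschitz continuity of $(K+\bA)^{-1}$ give
$M\bz_\varepsilon=\bx+O(\theta\sqrt\varepsilon)$. By \eqref{e:x},
\[
T\bz_\varepsilon-\bz_\varepsilon=\theta\bz'+O(\theta\sqrt\varepsilon).
\]
Let $\lambda\in[0,1]$ and $0\leq t\leq t+\lambda\theta\leq\tau$. By
\eqref{e:C1}, the boundedness of $\bz''$, and $\theta\leq\sqrt\varepsilon$,
\[
\bz_\varepsilon(t+\lambda\theta)=\bz_\varepsilon(t)+\lambda\theta\bz'(t)
+O(\lambda\theta\sqrt\varepsilon).
\]
Combining the last two displays yields
\begin{equation}\label{e:local}
(1-\lambda)\bz_\varepsilon(t)+\lambda T\bz_\varepsilon(t)
-\bz_\varepsilon(t+\lambda\theta)=O(\lambda\theta\sqrt\varepsilon).
\end{equation}

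\emph{Step 5: following the arcs.}
Given $i\in\NN$, let $i'\geq i$ be the largest integer with
$t^*:=\theta\sum_{i\leq j<i'}\lambda_j\leq\tau$. It exists by \eqref{e:lam},
and $\tau-t^*<\theta$. Moreover, $i'>i$ if $\theta\leq\tau$. Each step of
\eqref{e:alg} is nonexpansive, so the errors in \eqref{e:local} at most add
up. Thus
$T^\Theta_{i,i'}\bz_\varepsilon(0)-\bz_\varepsilon(t^*)=O(\sqrt\varepsilon)$,
and \eqref{e:C1} gives
\[
T^\Theta_{i,i'}\bz(0)-\bz(\tau)=O(\sqrt\varepsilon).
\]
Apply this to arc (I) with $i=k$, and then to arc (II), starting from the
index just reached. Both arcs use the same $\Theta$. We obtain $k'$ with
$T^\Theta_{k,k'}(a\otimes e_m)-a\otimes w_m=O(\sqrt\varepsilon)$. For small
$\varepsilon$ we have $k'>k$ and $\theta\leq\bar\theta$, and \eqref{e:move}
follows from \eqref{e:w}.
\end{proof}

\begin{theorem}[\bf main result on sharpness]\label{t:sharp}
Let $n\geq3$ and $q\in\{1,\ldots,n\}$, and fix any algorithm \eqref{e:alg}
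satisfying \eqref{e:lam} and \eqref{e:KB}. Let $C\subseteq X$ be closed and
convex with $\dim\lin C=\infty$, and let $p\in C$. Consider all problems in
which $C_q=C$ and the other sets $C_i$ are closed affine subspaces containing
$p$. The following are equivalent:
\begin{enumerate}
\item $p\in\icr C$.
\item For each such problem and each starting point, the governing sequence
converges strongly.
\item For each such problem and each starting point, at least one shadow
sequence converges strongly.
\end{enumerate}
If (i) fails, then (iii) fails for a problem with $Z=\{p\}$.
\end{theorem}
\begin{proof}
Theorem~\ref{t:sets} gives (i)$\Rightarrow$(ii), and the continuity of $M$
gives (ii)$\Rightarrow$(iii).

Suppose that $p\notin\icr C$. By \eqref{e:a}, translating all sets by $-p$ and
$\bz_0$ by $-a\otimes p$ merely translates the governing and shadow sequences.
So we may take $p=0$. There is then $c\in C$ with $-\varepsilon c\notin C$ for
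all $\varepsilon>0$. These properties are preserved when $P_{\lin C}c$ is
subtracted from $c$, and they force $c\neq0$. The algorithm also commutes with
a simultaneous positive scaling of the sets and the starting point. We may
therefore assume \eqref{e:c} and use the sets \eqref{e:sets}.

We first note that $T^\Theta_{k,k'}\bz$ depends continuously on $\Theta$ in
the supremum norm, for fixed $k$, $k'$, and $\bz$. Indeed, $P_{C_s}$ vanishes
on $(Y\oplus L_2)^\perp$, and on each plane $\operatorname{span}\{e_j,f_j\}$
it projects onto the line of slope $\theta_j$. Replacing $\Theta$ by $\Theta'$
thus changes it by at most $\sup_j|\theta_j-\theta_j'|$ in operator norm. The
vector $T^\Theta_{k,k'}\bz$ is computed by finitely many projections and
linear combinations, so continuity follows.

Set $k_1:=0$. We choose $\theta_m$, $k_{m+1}$, and $\varrho_m>0$ recursively.
Lemma~\ref{l:move}, with $k=k_m$ and
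$\bar\theta=\min\{1/m,\varrho_1,\ldots,\varrho_{m-1}\}$, provides $\theta_m$
and $k_{m+1}:=k'$. By continuity, there is $\varrho_m\in(0,1]$ such that
\eqref{e:move} persists when the zero entries of
$(\theta_1,\ldots,\theta_m,0,\ldots)$ are replaced by any numbers in
$[0,\varrho_m]$. The resulting sequence $\Theta=(\theta_j)_{j\geq1}$ satisfies
\[
(\forall m\geq1)\quad
\big\|T^\Theta_{k_m,k_{m+1}}(a\otimes e_m)-a\otimes e_{m+1}\big\|<2|a|\chi_m.
\]
Use this $\Theta$ in \eqref{e:sets}. All $\theta_j$ are positive, so
$C_r\cap C_s=\{0\}$ and $Z=\{0\}$. Start at $\bz_0:=a\otimes e_1$.
Nonexpansiveness gives
$\|\bz_{k_m}-a\otimes e_m\|\leq2|a|\sum_{j<m}\chi_j$. Hence, by \eqref{e:chi},
\begin{equation}\label{e:half}
\|M\bz_{k_m}-M(a\otimes e_m)\|\leq\tfrac12.
\end{equation}
By \eqref{e:inC}, the vector
$\hat\bx_m:=\one\otimes e_m+\theta_m\one_s\otimes f_m$ belongs to
$C_1\times\cdots\times C_n$. Thus $\hat\bx_m=(K+\bA)^{-1}K\hat\bx_m$, whereas
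$M(a\otimes e_m)=(K+\bA)^{-1}K(\one\otimes e_m)$. Since $\theta_m\to0$, we get
$M(a\otimes e_m)-\one\otimes e_m\to0$. With \eqref{e:half}, this yields
\[
(\forall i\in\{1,\ldots,n\})\quad
\limsup_{m\to\infty}\|(M\bz_{k_m})_i-e_m\|\leq\tfrac12.
\]
As $\|e_m-e_{m+1}\|=\sqrt2>1$, no shadow sequence is Cauchy.
\end{proof}

\begin{remark}
The assumption $\dim\lin C=\infty$ cannot simply be omitted, since weak and
strong convergence agree when $X$ is finite-dimensional. It places no
restriction on the shape of the set. If $C$ is any closed convex set and
$p\in C$, then the theorem applies to $C\times\ell^2$ in $X\times\ell^2$, and
$(p,0)\in\icr(C\times\ell^2)$ if and only if $p\in\icr C$.
\end{remark}

The theorems of \cite{BSW} require only a nonempty intersection. This feature
characterizes affine subspaces.

\begin{corollary}
Let $n\geq3$, let $q\in\{1,\ldots,n\}$, and let $C$ be a nonempty closed convex
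set with $\dim\lin C=\infty$. Then $C$ is an affine subspace if and only if
\eqref{e:alg} converges strongly, from every starting point, whenever $C_q=C$,
the other sets are closed affine subspaces, and $Z\neq\varnothing$.
\end{corollary}
\begin{proof}
By Theorem~\ref{t:sharp}, the convergence property is equivalent to
$C=\icr C$. This holds for affine subspaces. Conversely, if $C=\icr C$, then a
line through two points of $C$ meets $C$ in a closed interval without
endpoints, so the line lies in $C$.
\end{proof}

\begin{example}[\bf pointwise bounds]
Let $X=L^2[0,2]$ and
\[
C:=\{x\in X\mid 0\leq x\leq1\text{ a.e.\ on }[0,1]\}.
\]
This set has empty interior, dense affine hull, and infinite-dimensional
lineality space. We have
\[
\icr C=\{p\in X\mid(\exists\,\delta>0)\;\;
\delta\leq p\leq1-\delta\text{ a.e.\ on }[0,1]\}.
\]
For ``$\subseteq$'', test the definition with the constant functions $0$ and
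$1$. For ``$\supseteq$'', use that $|x-p|\leq1$ a.e.\ on $[0,1]$ for $x\in C$.

Combine $C$ with finitely many closed affine constraints, of any codimension.
By Theorem~\ref{t:sets}, convergence is strong if some feasible function stays
uniformly away from $0$ and $1$ on $[0,1]$. By Theorem~\ref{t:sharp}, the word
``uniformly'' cannot be dropped. For $p(t):=t$ we have $0<p<1$ a.e.\ on
$[0,1]$, and $N_Cp=\{0\}$. Nevertheless, there are two closed affine subspaces
through $p$ and a starting point for which no shadow sequence of Ryu's
algorithm converges strongly. The same holds for the Malitsky-Tam algorithm.
\end{example}

\section{Conclusion}\label{s:end}

The strong convergence found in \cite{BSW} for subspaces holds for all closed
convex sets with a common intrinsic core point, and more generally for
balanced monotone operators. In the sense of Theorem~\ref{t:sharp}, the
intrinsic core cannot be enlarged by even one point, for any set.

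Three questions are not settled here. First, when $Z$ is not affine, we only
have the estimate \eqref{e:loc} and no formula for the limit. Second, our
converse concerns normal cones, and we do not know an exact criterion for
general monotone operators. Third, we have treated resolvent steps only. It
would be interesting to have nonlinear versions of the results of \cite{DTT}
on algorithms with forward steps.

\end{document}
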